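\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fprod}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\title{A Short Convergence Proof for an Augmented Lagrangian Method\\
for Conic Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary analysis of the inexact augmented Lagrangian
algorithm ALCC of Aybat and Iyengar for the conic program
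\[
\min\{\rho(x)+\gamma(x):\ Ax-b\in\cK,\ x\in\chi\}.
\]
A single two-sided inequality, read off from the stopping test, yields the
primal convergence rates, the optimality of primal limit points, and the
convergence of the whole dual sequence to a Karush--Kuhn--Tucker (KKT)
point. No augmented dual function, conjugate duality or proximal point
theory is used. The argument needs only that the scaled errors, rather than
their square roots, be summable. As a result, it attains the bound of
$\cO(\epsilon^{-1}\log\epsilon^{-1})$ proximal steps announced by Aybat and
Iyengar, whose proof gives a slightly larger power of the logarithm.
\end{abstract}

\section{Introduction}
This paper gives a short proof of the main results of Aybat and
Iyengar~\cite{AI} on their algorithm ALCC for the problem
\begin{equation}\label{eq:P}
(P):\quad p^*=\min\{p(x):\ Ax-b\in\cK,\ x\in\chi\},\qquad p:=\rho+\gamma .
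\end{equation}
Here $\rho:\reals^n\to\reals\cup\{+\infty\}$ is proper, closed and convex,
$\gamma:\reals^n\to\reals$ is convex with an $L_\gamma$-Lipschitz gradient,
and $A\in\reals^{m\times n}$ is arbitrary. The set $\cK\subset\reals^m$ is a
nonempty closed convex cone, and $\chi\subset\dom\rho$ is nonempty, convex
and compact. Work is measured in \emph{proximal steps}, that is, solutions
of problems
\begin{equation}\label{eq:prox}
\min_{x\in\chi}\{\lambda\rho(x)+\norm{x-\bar x}^2\},\qquad
\lambda>0,\ \bar x\in\reals^n .
\end{equation}
The one regularity hypothesis is the same as in~\cite{AI}.

\begin{assumption}\label{asp}
$(P)$ has a \emph{KKT point}: a vector $y^*\in\cK^*$ with
$\inf_{x\in\chi}\{p(x)-\fprod{y^*,Ax-b}\}=p^*$.
\end{assumption}

In particular $p^*$ is finite, and by compactness $(P)$ has an optimal
solution $x^*$.

\subsection{Notation}
Vector norms are Euclidean, and $\norm{A}$ is the spectral norm. We write
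$d_S$ and $\Pi_S$ for the distance to, and the projection onto, a closed
convex set $S$, and $\mathbf 1_S$ for its indicator function. The dual cone
is $\cK^*=\{y:\fprod{y,s}\ge0\ \forall s\in\cK\}$, and $\Delta$ is the
diameter of $\chi$. A point $x\in\chi$ is \emph{$\epsilon$-feasible} if
$d_\cK(Ax-b)\le\epsilon$, and \emph{$\epsilon$-optimal} if
$|p(x)-p^*|\le\epsilon$.

\subsection{New results}\label{sec:results}
ALCC, recalled in Section~\ref{sec:alcc}, uses the penalties and tolerances
\begin{equation}\label{eq:params}
\mu_k=\mu_0\beta^k,\qquad
\alpha_k=\frac{\alpha_0}{k^{2(1+c)}\beta^k},\qquad
\eta_k=\frac{\eta_0}{k^{2(1+c)}\beta^k},
\end{equation}
where $\beta>1$ and $\mu_0,\alpha_0,\eta_0>0$. The analysis in~\cite{AI}
requires $c>0$. We prove the following for every $c>-\frac12$.
\begin{enumerate}[(a)]
\item All limit points of the primal iterates $x_k$ solve $(P)$
(Corollary~\ref{cor:primal}).
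\item The dual iterates $y_k$ converge, and their limit is a KKT point
(Theorem~\ref{thm:dual}).
\item For every $\epsilon>0$, the primal iterates are $\epsilon$-feasible
and $\epsilon$-optimal from some iteration $N=\cO(\log\epsilon^{-1})$
onward. The first $N$ iterations take
$\cO(\epsilon^{-1}\log^{1+c}\epsilon^{-1})$ proximal steps
(Theorem~\ref{thm:complexity}).
\end{enumerate}
With $c=0$ these are exactly the three main results announced
in~\cite[\S1.3]{AI}, including the bound
$\cO(\epsilon^{-1}\log\epsilon^{-1})$. The parameters do not depend on
$\epsilon$.

One point in~\cite{AI} needs correction. Theorem~3.8 there states the bound
$\cO(\epsilon^{-1}\log\epsilon^{-1})$ for $c>0$, but the last display of its
proof has the exponent $1+c$, as in~(c). Appendix~\ref{app} shows that, with
the inner stopping rule of~\cite{AI}, this exponent cannot be lowered. The
announced bound therefore calls for $c\le0$, a range that the original
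proof does not reach. The appendix is not used in proving (a)--(c).

\subsection{Previous work}
Let $\delta_k/(2\mu_k)$ be the error allowed in minimizing the $k$-th
augmented Lagrangian. Rockafellar~\cite{R73,R76} proved convergence of the
multipliers when $\sum_k\sqrt{\delta_k}<\infty$. His argument identifies the
augmented dual function with a Moreau envelope of the ordinary one, and
shows that $y_{k+1}$ is within $\sqrt{\delta_k}$ of an exact dual proximal
step. It then uses nonexpansiveness of that step and closedness properties
of the dual problem. Aybat and Iyengar~\cite{AI} extended this chain to
cones, and bounded $p(x_k)-p^*$ from below by dualizing an auxiliary penalty
problem. Later analyses, such as~\cite{ACT,LZ}, use the same reduction to
the proximal point method.

The closest earlier work is by Xu~\cite{Xu}, on equality and inequality
constraints. His one-step estimate~\cite[Theorem~3]{Xu} compares the iterate
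with a feasible point and involves $\delta_k$ without a square root. The
case $t=0$ of \eqref{eq:fejer} below is the conic form of that estimate at a
KKT point, and we claim no novelty for it. Xu uses it to bound averaged
iterates; for the last iterate, the arXiv version appeals to~\cite{R76}.
Liu, Liu and Ma~\cite[Lemma~3.3]{LLM} obtain the same recursion through the
augmented dual function, for equality constraints, a fixed penalty and a
different stopping test. Direct estimates on the dual distance are also used
under subgradient stopping tests~\cite{ES,SGW}. With other parameters or
inner solvers, \cite{SGW,Xu} reach complexity $\cO(\epsilon^{-1})$ for a
prescribed $\epsilon$.

The step that we have not seen in this literature is to move the comparison
point off the feasible set by an amount of order $t/\mu_k$. The inequality
that bounds the multipliers then also shows that their limit points are KKT
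points, so the reduction to the proximal point method is not needed at all.
The tools are classical. The set $\cW$ below is the usual geometric picture
of Lagrange multipliers~\cite[\S5.3]{BV}. Testing a minimizer along a
segment is common in first-order methods, see e.g.~\cite{N13}. The last
lines of the proof of Theorem~\ref{thm:dual} are the standard
quasi-Fej\'er argument~\cite{Co}.

\section{Preliminaries}
\subsection{Accelerated Proximal Gradient (APG) algorithm}\label{sec:apg}
We quote two textbook facts, which \cite{AI} also takes from the literature.
In the proof of (a)--(c) they serve only to count inner steps.

Let $\bar\rho$ be a positive multiple of $\rho$, and let
$\bar\gamma:\reals^n\to\reals$ be convex with an $L$-Lipschitz gradient,
$L>0$. Starting from $\bar z_1=z_0\in\chi$ and $\theta_1=1$, the APG
algorithm (FISTA) computes
\begin{gather*}
z_\ell=\argmin_{z\in\chi}\Big\{\bar\rho(z)
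+\fprod{\nabla\bar\gamma(\bar z_\ell),z}
+\tfrac L2\norm{z-\bar z_\ell}^2\Big\},\\
\theta_{\ell+1}=\tfrac12\Big(1+\sqrt{1+4\theta_\ell^2}\Big),\qquad
\bar z_{\ell+1}=z_\ell+\frac{\theta_\ell-1}{\theta_{\ell+1}}
(z_\ell-z_{\ell-1}).
\end{gather*}
Each iteration is one proximal step. The first fact
(\cite[Theorem~4.4]{BT}, \cite[Theorem~10.34]{Beck}) is that, for every
minimizer $z^*$ of $\bar\rho+\bar\gamma$ over $\chi$ and every $\ell\ge1$,
\begin{equation}\label{eq:apg}
(\bar\rho+\bar\gamma)(z_\ell)-(\bar\rho+\bar\gamma)(z^*)
\le\frac{2L\norm{z_0-z^*}^2}{(\ell+1)^2}.
\end{equation}
The second~\cite[Chapter~12]{BC} is that $\frac12d_\cK^2$ is convex and has
the $1$-Lipschitz gradient $I-\Pi_\cK$.

\subsection{A description of the KKT points}
Collect the attainable pairs of objective gap and constraint residual in
the set
\[
\cW:=\{(v,r)\in\reals\times\reals^m:\
p(x)-p^*\le v\ \text{ and }\ Ax-b-r\in\cK\ \text{ for some }x\in\chi\}.
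\]
This set is convex because $p$, $\chi$ and $\cK$ are. Taking $x=x^*$ shows
that it contains the origin.

\begin{lemma}\label{lem:kkt}
A vector $y$ is a KKT point if and only if $\fprod{y,r}\le v$ for all
$(v,r)\in\cW$.
\end{lemma}
\begin{proof}
The condition says that $p(x)-\fprod{y,Ax-b}+\fprod{y,s}\ge p^*$ for all
$x\in\chi$ and $s\in\cK$. As $\cK$ is a cone, this means that $y\in\cK^*$
and $\inf_{x\in\chi}\{p(x)-\fprod{y,Ax-b}\}\ge p^*$. For $y\in\cK^*$ the
reverse inequality always holds: take $x=x^*$.
\end{proof}

\section{ALCC Algorithm}\label{sec:alcc}
The algorithm of~\cite{AI} starts from $x_0\in\chi$ and $y_1=0$. In
iteration $k\ge1$, an oracle returns an approximate minimizer $x_k\in\chi$
of
\[
P_k(x):=\frac1{\mu_k}\,p(x)+\frac12\,d_\cK\Big(Ax-b-\frac{y_k}{\mu_k}\Big)^2,
\]
and the multiplier is updated by
\begin{equation}\label{eq:update}
y_{k+1}=y_k-\mu_kr_k,\qquad
r_k:=Ax_k-b-\Pi_\cK\Big(Ax_k-b-\frac{y_k}{\mu_k}\Big).
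\end{equation}
Directly from \eqref{eq:update},
\begin{equation}\label{eq:facts}
Ax_k-b-r_k\in\cK,\qquad
d_\cK\Big(Ax_k-b-\frac{y_k}{\mu_k}\Big)=\frac{\norm{y_{k+1}}}{\mu_k}.
\end{equation}

\subsection{Oracle}\label{sec:oracle}
The oracle may return any $x_k\in\chi$ that passes one of two tests:
\begin{enumerate}[(i)]
\item $P_k(x_k)\le\min_\chi P_k+\alpha_k/\mu_k$;
\item some $q\in\partial(P_k+\mathbf 1_\chi)(x_k)$ has
$\norm q\le\eta_k/\mu_k$.
\end{enumerate}
Under (ii), $P_k(x_k)-P_k(x)\le\fprod{q,x_k-x}\le\Delta\eta_k/\mu_k$ for
$x\in\chi$. So in both cases
\begin{equation}\label{eq:oracle}
2\mu_k^2P_k(x_k)\le2\mu_k^2P_k(x)+\delta_k\quad\forall x\in\chi,
\qquad\text{where }\delta_k:=2\mu_k\max\{\alpha_k,\Delta\eta_k\}.
\end{equation}

The oracle is implemented by running APG on $P_k$ from $x_{k-1}$, with
$\bar\rho=\rho/\mu_k$. The gradient of the remaining part of $P_k$ has
Lipschitz constant $L_k=L_\gamma/\mu_k+\norm A^2$, which we may take to be
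positive. Put $\chi_k^*=\argmin_\chi P_k$. By \eqref{eq:apg}, test~(i) is
passed after
\begin{equation}\label{eq:ell}
\ell_k:=\Big\lceil d_{\chi_k^*}(x_{k-1})\sqrt{2\mu_kL_k/\alpha_k}\,\Big\rceil
\ \le\ \Big\lceil\Delta\sqrt{2\mu_kL_k/\alpha_k}\,\Big\rceil
\end{equation}
steps. The rule in~\cite{AI} stops after $\ell_k$ steps. Our upper bounds
also hold if the computable right-hand side of \eqref{eq:ell} is used
instead.

\subsection{Convergence properties of the ALCC algorithm}
Except in Theorem~\ref{thm:complexity}, we assume of the parameters only
that
\[
0<\mu_k\to\infty,\qquad\sum_{k\ge1}\delta_k<\infty .
\]
This holds for \eqref{eq:params} with $c>-\frac12$, since $\delta_k$ is then
a constant multiple of $k^{-2(1+c)}$.

\begin{lemma}\label{lem:key}
For every KKT point $y^*$, every $(v,r)\in\cW$ and every $t\in[0,\mu_k]$,
\begin{equation}\label{eq:key}
2\fprod{y^*,y_k-y_{k+1}}\ \le\ 2\mu_k\big(p(x_k)-p^*\big)\ \le\
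2tv+\norm{y_k-tr}^2-\norm{y_{k+1}}^2+\delta_k .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:facts}, $(p(x_k)-p^*,r_k)\in\cW$. Since
$\mu_kr_k=y_k-y_{k+1}$, Lemma~\ref{lem:kkt} gives the left inequality.

As $\cW$ is convex and contains the origin, it contains
$\frac t{\mu_k}(v,r)$. So some $x\in\chi$ has $p(x)-p^*\le tv/\mu_k$ and
$Ax-b-tr/\mu_k\in\cK$. The inclusion gives
$d_\cK(Ax-b-y_k/\mu_k)\le\norm{y_k-tr}/\mu_k$. With this $x$,
\eqref{eq:facts} and \eqref{eq:oracle} yield
\[
2\mu_kp(x_k)+\norm{y_{k+1}}^2\le2\mu_kp^*+2tv+\norm{y_k-tr}^2+\delta_k .
\qedhere
\]
\end{proof}

Define $E_k(y):=\norm{y_k-y}^2+\sum_{j\ge k}\delta_j$. Dropping the middle
term of \eqref{eq:key} and expanding the squares, we get
\begin{equation}\label{eq:fejer}
E_{k+1}(y^*)-E_k(y^*)\le2t\big(v-\fprod{y_k,r}\big)+t^2\norm r^2 .
\end{equation}
The choice $t=0$ shows that \emph{$E_k(y^*)$ is nonincreasing in $k$ for
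every KKT point $y^*$}.

\begin{theorem}\label{thm:rate}
Let $y^*$ be a KKT point and $R:=\norm{y^*}+\sqrt{E_1(y^*)}$. For all
$k\ge1$,
\[
\norm{y_k}\le R,\qquad d_\cK(Ax_k-b)\le\frac{2R}{\mu_k},\qquad
|p(x_k)-p^*|\le\frac{2R^2}{\mu_k}.
\]
\end{theorem}
\begin{proof}
The first bound follows from $\norm{y_k-y^*}^2\le E_k(y^*)\le E_1(y^*)$.
The second follows from
$d_\cK(Ax_k-b)\le\norm{r_k}=\norm{y_k-y_{k+1}}/\mu_k$. For the third, put
$t=0$ in \eqref{eq:key}. Its left end is at least $-4R^2$, and its right end
is at most $R^2+\delta_k\le2R^2$.
\end{proof}

\begin{theorem}\label{thm:complexity}
Let the parameters satisfy \eqref{eq:params} with $c>-\frac12$. For every
$\epsilon>0$ there is an $N=\cO(\log\epsilon^{-1})$ such that $x_k$ is
$\epsilon$-feasible and $\epsilon$-optimal for all $k\ge N$. With the APG
oracle, $x_1,\dots,x_N$ are computed in
$\cO(\epsilon^{-1}\log^{1+c}\epsilon^{-1})$ proximal steps. For $c\le0$ this
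is $\cO(\epsilon^{-1}\log\epsilon^{-1})$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rate}, we may take the least $N\ge1$ with
$\mu_0\beta^N\ge2\max\{R,R^2\}/\epsilon$. Then
$\beta^N=\cO(\epsilon^{-1})$. Since $L_k\le L_1$, \eqref{eq:ell} shows that
the $k$-th call takes $\cO(\beta^kk^{1+c})$ steps. Finally,
\[
\sum_{k=1}^N\beta^kk^{1+c}\le\frac{\beta}{\beta-1}\,\beta^NN^{1+c}
=\cO(\epsilon^{-1}\log^{1+c}\epsilon^{-1}).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:primal}
We have $p(x_k)\to p^*$ and $d_\cK(Ax_k-b)\to0$, and every limit point of
$\{x_k\}$ solves $(P)$.
\end{corollary}
\begin{proof}
The limits follow from Theorem~\ref{thm:rate}. A limit point $\bar x$ is
feasible because $\chi$ and $\cK$ are closed, and $p(\bar x)\le p^*$ because
$p$ is lower semicontinuous.
\end{proof}

So far only $t=0$ has been used. Small positive $t$ identifies the dual
limit.

\begin{theorem}\label{thm:dual}
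The sequence $\{y_k\}$ converges to a KKT point of $(P)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rate}, a subsequence $\{y_k\}_{k\in\cS}$ converges to
some $\bar y$. Fix a KKT point $y^*$, a pair $(v,r)\in\cW$ and $t>0$. Then
\eqref{eq:fejer} holds for all large $k$. Its left side tends to $0$,
because $E_k(y^*)$ is nonincreasing and nonnegative. Passing to the limit
along $\cS$ gives
\[
0\le2t\big(v-\fprod{\bar y,r}\big)+t^2\norm r^2 .
\]
Divide by $t$ and let $t\downarrow0$ to get $\fprod{\bar y,r}\le v$. By
Lemma~\ref{lem:kkt}, $\bar y$ is a KKT point. Hence $E_k(\bar y)$ is
nonincreasing. It tends to $0$ along $\cS$, so it tends to $0$, and
$y_k\to\bar y$.
\end{proof}

\section{Conclusion}
The convergence theory of ALCC reduces to inequality \eqref{eq:key}. At
$t=0$ it bounds the multipliers, the infeasibility and the objective error
on both sides. For small $t>0$ it shows that dual limit points are KKT
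points. Since $y_{k+1}$ is never compared with an exact dual proximal step,
no square roots of the errors arise. This admits $c=0$ in
\eqref{eq:params}, and with it the complexity
$\cO(\epsilon^{-1}\log\epsilon^{-1})$.

\appendix
\section{Sharpness of the logarithmic exponent}\label{app}
The following example justifies the correction made in
Section~\ref{sec:results}.

\begin{proposition}
Let $c>0$, $\beta=2$ and $\mu_0=\alpha_0=\eta_0=1$, and let the $k$-th
oracle call take the $\ell_k$ APG steps defined in \eqref{eq:ell}. There are
an instance of $(P)$ satisfying Assumption~\ref{asp}, a starting point and a
sequence $\epsilon_j\to0$ for which ALCC needs
\[
\Omega\Big(\epsilon_j^{-1}\,
\frac{\log^{1+c}\epsilon_j^{-1}}{(\log\log\epsilon_j^{-1})^2}\Big)
\]
proximal steps to produce an $\epsilon_j$-feasible iterate.
\end{proposition}

\begin{proof}
\emph{The instance.} Put $u_0=1$. For $k\ge1$ put $u_k=j^{-2}2^{-2^j}$,
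where $j$ is the least positive integer with $k\le2^j$. Let
$S_k=\sum_{i=1}^k2^iu_i$. Then $\{u_k\}$ is nonincreasing,
$u_k\le2^{-k}$ and $S_\infty\le2\sum_jj^{-2}<\infty$. Also
\[
S_{k+1}-S_k=2^{k+1}u_{k+1}\ge u_k/2\qquad(k\ge1).
\]
This is clear if $u_{k+1}=u_k$. Otherwise $k=2^j$, and it follows from
$(j+1)^2\le4j^2$.

The function $h(u)=\sum_{i\ge1}2^iu_i\max\{u_{i-1}-u,0\}$ is convex and
$S_\infty$-Lipschitz. Choosing subgradients term by term shows that
$[-S_{k+1},-S_k]\subset\partial h(u_k)$. Fix $a\in(0,\frac14]$ with
$16a\sum_{i\ge1}i^{2+2c}2^{-i}\le1$. Write $x=(u,w)$ and take
\[
\chi=[0,1]\times[1,3],\quad\rho(u,w)=h(u)+\frac{au^2}{w},\quad\gamma=0,\quad
Ax-b=u,\quad\cK=\{0\},\quad x_0=(1,1),
\]
with $\rho=+\infty$ outside $\chi$. Then $\rho$ is closed and convex,
$p^*=h(0)$, the number $-S_\infty$ is a KKT point, and $L_k=1$.

\emph{The iterates.} We show by induction on $k\ge0$ that
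\[
y_{k+1}=-S_k,\qquad x_k=(u_k,w_k)\quad\text{with}\quad
w_k\le1+16a\sum_{i=1}^ki^{2+2c}2^{-i}\le2 .
\]
This is clear for $k=0$. If it holds for $k-1$, then
\[
2^kP_k(u,w)=h(u)+au^2/w+2^{k-1}(u+2^{-k}S_{k-1})^2 .
\]
At $u=u_k$, the $u$-derivative of the last two terms is $S_k+2au_k/w$, which
lies in $[S_k,S_{k+1}]$. So for each $w\in[1,3]$, the unique minimizer of
$P_k(\cdot,w)$ is $u_k$. Hence $\chi_k^*=\{(u_k,3)\}$ and
$1\le d_{\chi_k^*}(x_{k-1})\le\sqrt5$, which gives
\[
2^kk^{1+c}\le\ell_k\le4\cdot2^kk^{1+c}.
\]
An APG step from the extrapolated point $(\bar u,\bar w)$ minimizes
$P_k(u,w)+\frac12(w-\bar w)^2$ over $\chi$. It therefore returns $u=u_k$,
together with the minimizer $w\in[1,3]$ of $g/w+\frac12(w-\bar w)^2$, where
$g=a2^{-k}u_k^2\le a8^{-k}$. If $\bar w\ge1$, this minimizer satisfies
$\min\{\bar w,3\}\le w\le\bar w+g$. The extrapolation coefficients lie in
$[0,1)$, so by induction on $\ell$ the $\ell$-th step increases $w$ by an
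amount in $[0,\ell g]$. Thus
\[
w_k-w_{k-1}\le\ell_k^2\,g\le16a\,k^{2+2c}2^{-k}.
\]
Since also $y_{k+1}=y_k-2^ku_k=-S_k$, the induction is complete.

\emph{The count.} Let $k=2^j$ and $\epsilon_j=u_k/2$. None of
$x_0,\dots,x_k$ is $\epsilon_j$-feasible, so the number of steps needed is
at least
\[
\ell_k\ge2^kk^{1+c}=\frac{k^{1+c}}{2j^2\epsilon_j}.
\]
The claim follows because $k\sim\log_2\epsilon_j^{-1}$ and $j=\log_2k$.
\end{proof}
\end{document}
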